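# Lyapunov Exponents of Definite Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the maximal Lyapunov exponent of a linear switched system whose modes are self-adjoint for a common nondegenerate quadratic form, possibly indefinite, and are nonnegative for it up to scalar shifts. In every dimension and for every compact set of such modes, the exponent is the largest eigenvalue found in their convex hull. We also prove two converses in dimension $n\ge3$, for convex families with interior in a linear space of matrices containing the identity. If the space satisfies a generic rank condition, the formula holds for all pairs of modes only in families of the above kind. If its characteristic polynomial is irreducible, a family in which the formula holds for all compact sets has dimension at most $n(n+1)/2$, with equality only for families of the above kind.

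**Keywords.** Switched systems, Lyapunov exponents, optimal control, definite pencils, second variation

## 1 Introduction

Consider a linear system
$$\dot y=A(t)y,\qquad y\in\mathbb R^n,\tag{1.1}$$
with bounded measurable coefficients and fundamental matrix $X(t)$. Its principal Lyapunov exponent is
$$\ell(A(\cdot))=\limsup_{t\to\infty}\frac1t\ln\|X(t)\|.$$
For a constant matrix $A$, the number $\ell(A)$ is the largest real part of an eigenvalue. A compact set $S\subset\mathfrak{gl}_n(\mathbb R)$ of modes defines a switched system, whose exponent $\ell(S)$ is the supremum of $\ell(A(\cdot))$ over all measurable maps with values in $S$.

Fast switching reproduces convex combinations of the modes, so $\ell(S)=\ell(\operatorname{conv}S)$ (see the Appendix). This paper is about the equality
$$\ell(S)=\max_{A\in\operatorname{conv}S}\ell(A),\tag{1.2}$$
which says that a constant relaxed control is optimal. When it holds, computing the exponent is a finite-dimensional problem, and the system is exponentially stable exactly when every matrix of $\operatorname{conv}S$ is Hurwitz.

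Equality (1.2) is elementary for symmetric matrices. By the work of Agrachev and Liberzon [1], as interpreted in [2], it holds in every Lie algebra that contains no copy of $\mathfrak{sl}_2(\mathbb R)$. In both situations the maximum is attained in $S$ itself. Agrachev and Motta [2] studied pairs generating $\mathfrak{sl}_2(\mathbb R)$; see also [5] for planar stability. In the first case of their theorem, (1.2) holds with the maximum at an interior point of the segment, that is, at a singular control. They proposed their computation as a starting point for more general systems.

Higher dimensions are much harder. Equality (1.2) holds for $2\times2$ matrices with nonnegative off-diagonal entries [12], but fails for $3\times3$ ones [10]. Periodic controls decide stability up to dimension three [8], but not in dimension four [14]. We identify a class, present in every dimension, for which (1.2) holds, and we show that among nondegenerate families it is the only one.

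**Definition 1.3.** Let $G$ be a real symmetric invertible matrix, and let $\mathrm{Sym}_G$ be the space of real matrices $A$ such that $GA$ is symmetric. The *definite cone* of $G$ is
$$\mathcal D_G=\{A\in\mathrm{Sym}_G\mid G(A-c\,\mathrm{Id})\succeq0\text{ for some }c\in\mathbb R\}.$$

The number $c$ may depend on $A$. These matrices are classical in the theory of indefinite inner products [11]. They form a convex cone of dimension $n(n+1)/2$, which generates the whole Lie algebra $\mathfrak{gl}_n(\mathbb R)$.

In what follows, $V\subset\mathfrak{gl}_n(\mathbb R)$ is a linear subspace containing $\mathrm{Id}$, and $V_{\mathbb C}$ is its complexification.

**Definition 1.4.** The space $V$ is *nondegenerate* if $V_{\mathbb C}$ contains a matrix with $n$ distinct eigenvalues whose eigenvectors $x_1,\dots,x_n$ satisfy
$$V_{\mathbb C}\,x_i=\mathbb C^n,\qquad \dim\{(Wx_i,Wx_j)\mid W\in V_{\mathbb C}\}\ge2n-1\qquad\text{for all }i\ne j.$$

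The spaces $\mathfrak{gl}_n(\mathbb R)$ and $\mathrm{Sym}_G$ are nondegenerate, as one sees in the eigenbasis of any of their elements with simple spectrum. Such an element, the identity and $2n-3$ further generic elements already give the required ranks. Thus, in either space, almost every subspace of dimension at least $2n-1$ containing $\mathrm{Id}$ is nondegenerate. So is every space containing a nondegenerate one.

**Theorem 1.5 (Main Theorem).**

1. *Formula (1.2) holds for every $n$, every $G$ and every compact set $S\subset\mathcal D_G$.*

*Now let $n\ge3$, and let $\mathcal C\subset V$ be a convex set with nonempty interior in $V$.*

2. *If $V$ is nondegenerate, the following are equivalent:*
   - *(a) formula (1.2) holds for every pair $S=\{A,B\}\subset\mathcal C$;*
   - *(b) formula (1.2) holds for every compact $S\subset\mathcal C$;*
   - *(c) $\mathcal C\subset\mathcal D_G$ for some $G$.*

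3. *Suppose instead that $\det(\lambda\,\mathrm{Id}-A)$ is an irreducible polynomial on $\mathbb C\times V_{\mathbb C}$. If (b) holds, then $\dim V\le n(n+1)/2$, and equality implies (c).*

In point 2 no quadratic form is assumed: the optimality of constant controls produces it. One consequence is that, for $n\ge3$, no convex set larger than $\mathcal D_G$ satisfies (a). We do not classify the families in degenerate spaces, which include the Lie algebras of [1].

Point 1 cannot be proved with a quadratic Lyapunov function (Example 6.3). We compare instead the length of a trajectory with its gain of energy, as in De Giorgi's theory of gradient flows in metric spaces [4]. The converses start from the frequency test of periodic optimal control [7]; periodic perturbations were applied to growth rates of positive systems in [9]. We then continue the resulting identities analytically to all eigenvalues.

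Section 2 proves point 1. Section 3 derives necessary conditions for a constant control to be optimal. Sections 4 and 5 prove points 2 and 3. Section 6 contains consequences and examples. The Appendix states the standard results that we use.

## 2 Reduction to a gradient system

**Lemma 2.1.** *If $G$ is definite, then $\mathcal D_G=\mathrm{Sym}_G$. If $G$ is indefinite, then the admissible numbers $c$ stay bounded when $A$ does, the cone $\mathcal D_G$ is closed, and $\mathcal D_G\cap\mathcal D_{-G}=\mathbb R\,\mathrm{Id}$.*

*Proof.* For definite $G$, take $|c|$ large with the appropriate sign. For indefinite $G$, choose $u,v$ with $u^TGu=1$ and $v^TGv=-1$. Then $-v^TGAv\le c\le u^TGAu$, which gives boundedness and closedness. Finally, suppose that $G(A-c)\succeq0$ and $-G(A-c')\succeq0$. Adding, we get $(c'-c)G\succeq0$. Hence $c=c'$ and $A=c\,\mathrm{Id}$. ∎

An element of $\mathcal D_G$ has the form $c\,\mathrm{Id}+DG$, where $D=(A-c)G^{-1}$ is symmetric and nonnegative. The matrix $DG$ has the same eigenvalues as the symmetric matrix $D^{1/2}GD^{1/2}$. The equation $\dot z=D(t)Gz$ is the gradient flow of $\frac12z^TGz$ for a switching metric. We first replace all these metrics by one norm.

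**Lemma 2.2.** *Let $\mathcal K$ be a compact convex set of symmetric nonnegative matrices, one of which is positive definite. Suppose that $\ell(DG)\le1$ for all $D\in\mathcal K$. Then there is a norm on $\mathbb R^n$ such that*
$$\|D\zeta\|^2\le\zeta^TD\zeta,\qquad z^TGz\le\|z\|^2\tag{2.3}$$
*for all $D\in\mathcal K$ and $\zeta,z\in\mathbb R^n$.*

*Proof.* The function $h(\zeta)=\max_{D\in\mathcal K}(\zeta^TD\zeta)^{1/2}$ is a norm. Let $\|\cdot\|$ be its dual. By the Cauchy–Schwarz inequality, $\chi^TD\zeta\le h(\chi)(\zeta^TD\zeta)^{1/2}$ for all $\chi$. This is the first inequality.

Since $\mathcal K$ is convex, the minimax theorem gives
$$\|z\|^2=\sup_\zeta\big(2\zeta^Tz-h(\zeta)^2\big)=\min_{D\in\mathcal K}\ \sup_\zeta\big(2\zeta^Tz-\zeta^TD\zeta\big).$$
For a minimizing $D$ the last supremum is finite, so $z$ is orthogonal to $\ker D$. Write $z=D^{1/2}v$ with $v$ in the range of $D^{1/2}$. The supremum then equals $v^Tv$, and
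$$z^TGz=v^TD^{1/2}GD^{1/2}v\le v^Tv=\|z\|^2.\qquad∎$$

**Proposition 2.4.** *Under the assumptions of Lemma 2.2, there is a constant $K$ such that every solution of $\dot z=D(t)Gz$, with $D(t)\in\mathcal K$, satisfies $\|z(t)\|\le Ke^t\|z(0)\|$ for $t\ge0$.*

*Proof.* Define
$$L(t)=\|z(0)\|+|z(0)^TGz(0)|^{1/2}+\int_0^t\|\dot z\|,\qquad Q(t)=2\int_0^t\dot L^2 .$$
The first inequality of (2.3), with $\zeta=Gz$, gives
$$\frac{d}{dt}\,z^TGz=2\zeta^TD\zeta\ge2\|\dot z\|^2=\dot Q.$$
By the second one,
$$Q(t)\le\|z(t)\|^2+|z(0)^TGz(0)|\le L(t)^2 .$$
So $\Psi=2L^2-Q$ satisfies $\Psi\ge L^2$, and almost everywhere
$$\dot\Psi=4L\dot L-2\dot L^2=2L^2-2(L-\dot L)^2\le2\Psi .$$
Therefore $\|z(t)\|^2\le\Psi(t)\le2L(0)^2e^{2t}$. Finally, $L(0)$ is at most a constant times $\|z(0)\|$. ∎

*Proof of point 1 of the Main Theorem.* Let $\ell_*$ be the right-hand side of (1.2). We must show that $\ell(S)\le\ell_*$. If $G$ is definite, all the modes are symmetric for one Euclidean structure, and the corresponding norm of a solution grows at rate at most $\ell_*$.

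Let $G$ be indefinite. By Lemma 2.1, the set
$$\widehat S=\{(c,D)\mid D=D^T\succeq0,\ \ c\,\mathrm{Id}+DG\in\operatorname{conv}S\}$$
is compact and convex. On this set $\ell(DG)\ge0$: either $D$ is singular, or $D^{1/2}GD^{1/2}$ has the signature of $G$. Hence $0\le\ell(DG)\le\ell_*-c$.

Fix $\sigma>\ell_*$. The set
$$\mathcal K_0=\{D/(\sigma-c)\mid(c,D)\in\widehat S\}$$
is compact, and it is convex because it is a projective image of $\widehat S$ with positive denominator. We have $\ell(DG)<1$ for all $D$ in the compact set $\operatorname{conv}(\mathcal K_0\cup\{0\})$. By continuity, $\mathcal K=\operatorname{conv}(\mathcal K_0\cup\{\varepsilon\,\mathrm{Id}\})$ satisfies the assumptions of Lemma 2.2 for small $\varepsilon>0$.

Given a measurable $A(t)\in S$, write $A(t)=c(t)\,\mathrm{Id}+D(t)G$ with the largest admissible $c$. This choice is upper semicontinuous in $A$, hence measurable in $t$. For a solution $y$ of (1.1), put
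$$\tau(t)=\int_0^t(\sigma-c),\qquad z(\tau(t))=e^{-\int_0^tc}\,y(t).$$
Then $dz/d\tau=(\sigma-c)^{-1}DGz$. Proposition 2.4 gives $\|y(t)\|\le Ke^{\sigma t}\|y(0)\|$. Since $\sigma>\ell_*$ is arbitrary, the proof is complete. ∎

## 3 General properties of optimal constant controls

In Sections 3–5, $n\ge3$, and $V$ is either nondegenerate or has irreducible characteristic polynomial. The interior of $\mathcal C$ is taken in $V$.

### 3.1 Continuation of eigenvalues

Let $\Omega\subset V_{\mathbb C}$ be the set of matrices with simple spectrum. Under either assumption it is nonempty and Zariski open, hence connected. The manifold
$$Z=\{(A,\lambda)\in\Omega\times\mathbb C\mid\det(\lambda\,\mathrm{Id}-A)=0\}$$
is an $n$-sheeted covering of $\Omega$. We also regard a point of $Z$ as a matrix together with one of its eigenlines. For $x\ne0$, put
$$V_x=\{A\in V_{\mathbb C}\mid Ax\in\mathbb Cx\}.$$

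**Lemma 3.1.** *$Z$ is connected.*

*Proof.* If the polynomial is irreducible, $Z$ is a Zariski open subset of an irreducible hypersurface, and so it is connected.

Let $V$ be nondegenerate. Over the Zariski open set of lines $[x]$ with $V_{\mathbb C}x=\mathbb C^n$, the spaces $V_x$ have constant dimension and form an algebraic vector bundle $\mathcal E$. The set $Z'=\{(A,[x])\in\mathcal E\mid A\in\Omega\}$ is Zariski open in $\mathcal E$, so it is a connected open subset of $Z$. It contains the whole fibre over the matrix of Definition 1.4, and every component of $Z$ meets this fibre. ∎

The identity theorem now gives a *continuation principle*. If a closed analytic subset of $Z$ contains a local sheet over a nonempty open subset of $V$ or of $V_{\mathbb C}$, then it is all of $Z$.

Near a point of $\Omega$, choose analytic eigenvalues $\lambda_i$, right eigenvectors $x_i$ and left eigenvectors $p_i$, with $p_ix_j=\delta_{ij}$. Write
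$$W_{ij}=p_iWx_j .$$
We regard these entries as linear functionals of $W\in V_{\mathbb C}$, depending on $A$. Differentiating the eigenvector equations as $A$ moves in a direction $W'$, we get
$$x_j'\equiv\sum_{l\ne j}\frac{W'_{lj}}{\lambda_j-\lambda_l}\,x_l\pmod{x_j},\qquad p_i'\equiv\sum_{l\ne i}\frac{W'_{il}}{\lambda_i-\lambda_l}\,p_l\pmod{p_i}.\tag{3.2}$$
In particular, if $i\ne j$ and $W_{ij}=W'_{ij}=0$ at $A$, then the derivative of $W_{ij}$ in the direction $W'$ is
$$\sum_{l\ne i,j}\left(\frac{W'_{il}W_{lj}}{\lambda_i-\lambda_l}+\frac{W_{il}W'_{lj}}{\lambda_j-\lambda_l}\right).\tag{3.3}$$

We call $A\in\operatorname{int}\mathcal C$ *regular* if $A\in\Omega$ and each function $\operatorname{Re}(\lambda_i-\lambda_j)$ either is nonzero at $A$ or vanishes near $A$ in $V$. Regular matrices are open and dense in $\operatorname{int}\mathcal C$. Among the eigenvalues of largest real part of a regular matrix, let $\lambda_1$ be the one with largest imaginary part. Then $\ell=\operatorname{Re}\lambda_1$ near $A$. If $\lambda_1$ is real, all other eigenvalues have smaller real part.

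### 3.2 Nonreal leading eigenvalue

**Lemma 3.4.** *Suppose that (a) holds, $A$ is regular and $\lambda_1$ is not real. Let $\lambda_2=\bar\lambda_1$. Then $W_{12}=0$ for all $W\in V$.*

*Proof.* Take $x_2=\bar x_1$, so that $W_{21}=\overline{W_{12}}$. After subtracting a real multiple of $\mathrm{Id}$ from $W$, we have $\operatorname{Re}W_{11}=0$. Then (a) gives
$$\ell(\{A-\varepsilon W,A+\varepsilon W\})=\operatorname{Re}\lambda_1+O(\varepsilon^2).$$

To estimate the left-hand side from below, we may shift $A$ by a scalar so that $\lambda_1=i\nu$ with $\nu>0$. Consider the control $A+\varepsilon\cos(2\nu t)W$ over the period $T=2\pi/\nu$. At $\varepsilon=0$, its monodromy has the semisimple eigenvalue $1$. By the choice of $\lambda_1$, the eigenspace is spanned by the $x_k$ with $\lambda_k\in\{i\nu,-i\nu,0\}$.

The $\varepsilon$-derivative of the monodromy, compressed to this eigenspace, has entries
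$$W_{kl}\int_0^Te^{(\lambda_l-\lambda_k)t}\cos(2\nu t)\,dt .$$
They all vanish, except possibly $TW_{12}/2$ and $TW_{21}/2$. By Theorem A.4, the monodromy has an eigenvalue $1+\varepsilon T|W_{12}|/2+o(\varepsilon)$. So this control raises the exponent by at least $\varepsilon|W_{12}|/2+o(\varepsilon)$, which forces $W_{12}=0$. ∎

### 3.3 Real leading eigenvalue

Let $A$ be regular with $\lambda_1$ real, and take $x_1,p_1$ real. Put
$$H=\ker p_1\subset\mathbb R^n,\qquad M=(\lambda_1-A)|_H .$$
The eigenvalues $\mu_k=\lambda_1-\lambda_k$ of $M$ are distinct and have positive real part. To $W\in V$ we associate the pair
$$w=(\xi,\eta)=\Big(\sum_{k\ne1}W_{k1}x_k,\ \sum_{k\ne1}W_{1k}p_k\Big)\in E:=H\oplus H^*.$$
Let $F\subset E$ be the space of all these pairs. Since $\mathrm{Id}\in V$, each $w\in F$ comes from some $W$ with $W_{11}=0$.

For real $\omega$, set $N_\omega=(M^2+\omega^2)^{-1}$, and define on $E$
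$$q_\omega(w)=\eta MN_\omega\xi,$$
$$\gamma(w_1,w_2)=\eta_2\xi_1-\eta_1\xi_2,\qquad\beta(w_1,w_2)=\eta_2M^{-2}\xi_1-\eta_1M^{-2}\xi_2 .$$

If an operator $L$ on $H$ has rank $k$, the quadratic form $\eta L\xi$ has $k$ positive and $k$ negative squares. In particular, for invertible $L$ it takes both signs on every subspace of $E$ of dimension at least $n$.

**Lemma 3.5.** *Let $W_1,W_2\in V$ satisfy $p_1W_1x_1=p_1W_2x_1=0$, and let $w_1,w_2$ be the associated pairs. Then*
$$\ell(A+\varepsilon W_1)=\lambda_1+\varepsilon^2q_0(w_1)+O(\varepsilon^3),$$
*uniformly for bounded $W_1$. For fixed $\omega\ne0$, the control $A+\varepsilon(W_1\cos\omega t+W_2\sin\omega t)$ has exponent $\lambda_1+\frac12\varepsilon^2\Gamma(\omega)+O(\varepsilon^3)$, where*
$$\Gamma(\omega)=q_\omega(w_1)+q_\omega(w_2)+\omega\big(\eta_2N_\omega\xi_1-\eta_1N_\omega\xi_2\big).\tag{3.6}$$

*Proof.* Let $W(t)$ be either perturbation, with associated pair $(\xi(t),\eta(t))$. At $\varepsilon=0$ the monodromy has a simple dominant eigenvalue. So there is a Floquet solution $e^{\lambda(\varepsilon)t}y(t,\varepsilon)$, where $y$ is periodic in $t$, both $\lambda$ and $y$ are analytic in $\varepsilon$, and $y(t,0)=x_1$. The exponent is $\lambda(\varepsilon)$.

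Apply $p_1$ to the equation $\dot y=(A+\varepsilon W-\lambda(\varepsilon))y$ and average over a period:
$$(\lambda(\varepsilon)-\lambda_1)\langle p_1y\rangle=\varepsilon\langle p_1Wy\rangle .$$
Write $y=x_1+\varepsilon y_1+O(\varepsilon^2)$, and let $r$ be the projection of $y_1$ to $H$ along $x_1$. Since $p_1Wx_1=0$, we obtain
$$\lambda(\varepsilon)=\lambda_1+\varepsilon^2\langle\eta r\rangle+O(\varepsilon^3),\qquad\dot r=-Mr+\xi .$$
The periodic solution is $r=M^{-1}\xi_1$ in the constant case. In the other case it is
$$r=N_\omega\big[(M\cos\omega t+\omega\sin\omega t)\xi_1+(M\sin\omega t-\omega\cos\omega t)\xi_2\big].$$
Averaging gives both formulas. The first is uniform because $\lambda_1$ is analytic near $A$. ∎

**Proposition 3.7.**

1. *Suppose that (a) holds and that $q_0$ takes a negative value on $F$. Then, for some $\theta\ge0$,*
$$\eta f(M)\xi\le0\ \text{ on }F,\qquad\text{where }f(\mu)=\frac1\mu\Big(\frac{\mu^2}{\mu^2+1}-\theta\Big).\tag{3.8}$$
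*The function $f$ has at most one zero with $\operatorname{Re}\mu>0$, and such a zero is real.*

2. *Suppose that (b) holds. Then $\gamma$ vanishes on every plane of $F$ on which $q_0\le0$, and $\beta$ vanishes on every plane of $F$ on which $q_0$ is positive definite.*

*Proof.* 1. If $q_0(w_1)\le0$, then by (a) the pair $A\pm\varepsilon W_1$ has exponent at most $\lambda_1+O(\varepsilon^3)$. Lemma 3.5, with $W_2=0$ and $\omega=1$, gives $q_1(w_1)\le0$. By the S-lemma, $q_1-\theta q_0\le0$ on $F$ for some $\theta\ge0$. This is (3.8). The zeros of $f$ satisfy $(1-\theta)\mu^2=\theta$, which gives the last assertion.

2. Apply (b) to the disc $\{A+\varepsilon(s_1W_1+s_2W_2)\mid s_1^2+s_2^2\le1\}$. If $q_0\le0$ on the plane of $w_1,w_2$, we get $\Gamma(\omega)\le0$ for all $\omega\ne0$. But $|\omega|\Gamma(\omega)\to\pm\gamma(w_1,w_2)$ as $\omega\to\pm\infty$. Hence $\gamma(w_1,w_2)=0$.

If $q_0$ is positive definite on the plane, choose $w_1,w_2$ orthonormal for it. Then $\Gamma(\omega)\le2$ for all $\omega\ne0$. But $\Gamma(\omega)=2+\omega\beta(w_1,w_2)+O(\omega^2)$ as $\omega\to0$. Hence $\beta(w_1,w_2)=0$. ∎

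The vanishing of $\gamma$ is Goh's condition [3]. The form $\beta$ is the curvature of the adiabatic phase [6].

## 4 Nondegenerate spaces

In this section we prove point 2. Point 1 gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial. So we assume that $V$ is nondegenerate and that (a) holds.

Call a regular matrix *generic* if its eigenvectors satisfy the conditions of Definition 1.4 and none of its eigenvalues is the midpoint of two others. The rank conditions fail only on a proper analytic subset of $\Omega$. The same is true of the midpoint condition. Otherwise, by continuation, every eigenvalue of every matrix in $\Omega$ would be such a midpoint, which is impossible at an extreme point of the convex hull of the spectrum. Thus generic matrices are open and dense in $\operatorname{int}\mathcal C$.

### 4.1 Dimension of $F$

**Proposition 4.1.** *If $A$ is generic, then $\lambda_1$ is real and $\dim F=n-1$.*

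*Proof.* Since $V_{\mathbb C}x_j=\mathbb C^n$, no functional $W_{1j}$ is zero. By Lemma 3.4, $\lambda_1$ is real. Since $Vx_1=\mathbb R^n$, the projection $F\to H$ is onto. So $\dim F\ge n-1$.

Suppose that $\dim F\ge n$. Then $q_0$ takes a negative value on $F$, so (3.8) holds, and $f(M)$ cannot be invertible. Hence $f(M)$ has rank $n-2$, and its kernel is spanned by a real eigenvector $x_j$.

The radical of the form $\eta f(M)\xi$ is spanned by $(x_j,0)$ and $(0,p_j)$. Modulo this radical, a nonpositive subspace has dimension at most $n-2$. Therefore $\dim F=n$ and $F$ contains the radical. It follows that $F\cap\{\xi=0\}$ is the line through $(0,p_j)$. In other words, on $V_{x_1}$ we have
$$W_{1k}\equiv0\quad\text{for }k\ne1,j,\qquad W_{1j}\not\equiv0 .\tag{4.2}$$

Fix $k\ne1,j$ and a real $W\in V_{x_1}$. For small $s$, the matrix $A+sW$ is generic, has the same eigenvector $x_1$, and still has $\dim F\ge n$. So it satisfies (4.2). The index $j$ is the same, because $W_{1j}\not\equiv0$ is an open condition.

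Differentiate $W_{1k}=0$ with respect to $s$. By (3.3) and (4.2),
$$W_{1j}W_{jk}\Big(\frac1{\lambda_1-\lambda_j}+\frac1{\lambda_k-\lambda_j}\Big)=0 .$$
The bracket is nonzero, because $\lambda_1+\lambda_k\ne2\lambda_j$. So the product of the linear functionals $W_{1j}$ and $W_{jk}$ vanishes on $V_{x_1}$, and hence $W_{jk}\equiv0$ there.

Thus $Wx_1=0$ implies $W_{1k}=W_{jk}=0$. The map $W\mapsto(Wx_1,Wx_k)$ then has rank at most $2n-2$, contrary to genericity. ∎

### 4.2 The quadratic form

**Proposition 4.3.** *There is a real symmetric invertible matrix $G$ with $V\subset\mathrm{Sym}_G$.*

*Proof.* By Proposition 4.1 and continuation, at every point $(A,\lambda_i)\in Z$ the functionals $W_{ki},W_{ik}$, with $k\ne i$, span a space of dimension at most $n-1$. On the set $Z'$ of Lemma 3.1, the functionals $W_{ki}$ are already independent. So on $Z'$ each $W_{ik}$ is a combination of them, and it vanishes on $V_{x_i}$.

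By (3.2), the line $[p_i]$ is then locally constant on $V_{x_i}\cap\Omega$, and this set is connected. Thus on $Z'$ the left eigenline $[p]$ depends only on the right eigenline $[x]$.

This dependence is rational. Indeed, take a local algebraic section $A(x)$ of $\mathcal E$ with values in $\Omega$. Its eigenvalue $\lambda(x)$ on $x$ is rational, and $p$ is proportional to any nonzero row of the adjugate of $A(x)-\lambda(x)$. So there is a nonzero row $\varphi=(\varphi_1,\dots,\varphi_n)$ of homogeneous polynomials, of one degree $d$ and without common factor, such that $\varphi(x)$ is a multiple of $p$ on an open subset of $Z$. By continuation, this holds on all of $Z$.

Put $\Phi(x,y)=\varphi(x)y$. This polynomial is irreducible, since it is linear in $y$ and its coefficients have no common factor. For every $A\in\Omega$,
$$\Phi(x_i,x_j)=0\qquad\text{for }i\ne j .\tag{4.4}$$

By (3.2) and nondegeneracy, the local map $A\mapsto([x_1],[x_2])$ has rank at least $2n-3$ at some point. So its image contains a submanifold of codimension one in $\mathbb P^{n-1}\times\mathbb P^{n-1}$. Both irreducible polynomials $\Phi(x,y)$ and $\Phi(y,x)$ vanish on this submanifold, so they are proportional. Their bidegrees are $(d,1)$ and $(1,d)$. Hence $d=1$, and $\Phi(x,y)=x^TGy$ for a complex matrix $G\ne0$.

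By (4.4), this bilinear form is diagonal in the eigenbasis of each $A\in\Omega$. So $G$ and $GA$ are symmetric, and by density this holds for all $A\in V$. Passing to the real or imaginary part, we may take $G$ real and nonzero.

The kernel of $G$ in $\mathbb C^n$ is invariant under $V_{\mathbb C}$. If it were nonzero, it would contain one of the eigenvectors of Definition 1.4, and hence all of $\mathbb C^n$. So $G$ is invertible. ∎

### 4.3 Order of the eigenvalues

**Proposition 4.5.** *Every generic $A$ belongs to $\mathcal D_G\cup\mathcal D_{-G}$.*

*Proof.* The eigenvectors of $A$ are $G$-orthogonal, so the numbers $g_k=x_k^TGx_k$ are nonzero. Multiply $G$ by a real constant so that $g_1=1$. Then $p_1=x_1^TG$, and $F=\{(\xi,\xi^TG)\mid\xi\in H\}$. For $\xi=\sum_{k\ne1}z_kx_k$ we have
$$q_0=\sum_{k\ne1}\mu_k^{-1}g_kz_k^2,\qquad\eta f(M)\xi=\sum_{k\ne1}f(\mu_k)g_kz_k^2 .$$

Suppose that some $\mu_k$ is not real, and consider $\xi=zx_k+\bar z\bar x_k$. Then $q_0=2\operatorname{Re}(\mu_k^{-1}g_kz^2)$ takes negative values, so (3.8) applies. It gives $\operatorname{Re}(f(\mu_k)g_kz^2)\le0$ for all $z\in\mathbb C$. Hence $f(\mu_k)=0$, which is impossible. So the spectrum is real, and we take the $x_k$ real.

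If all $g_k$ are positive, then $G$ is definite and $A\in\mathcal D_G$. Otherwise (3.8) applies again and gives $g_kf(\mu_k)\le0$ for $k\ne1$. Thus $\mu_k^2/(\mu_k^2+1)$ is at most $\theta$ when $g_k>0$, and at least $\theta$ when $g_k<0$.

This expression increases with $\mu_k>0$. So the eigenvalues with $g_k>0$, including $\lambda_1$, lie to the right of those with $g_k<0$. For $c$ between the two groups, $g_k(\lambda_k-c)\ge0$ for all $k$. This means that $G(A-c)\succeq0$. ∎

Both cones are closed, so $\mathcal C\subset\mathcal D_G\cup\mathcal D_{-G}$. If $G$ is definite, the two cones coincide. Otherwise they meet only in $\mathbb R\,\mathrm{Id}$. Since $\dim V\ge2n-1\ge5$, the set $\operatorname{int}\mathcal C\setminus\mathbb R\,\mathrm{Id}$ is connected and dense in $\mathcal C$. Hence $\mathcal C$ lies in one of the cones. This proves point 2.

## 5 Families of maximal dimension

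We now assume (b) and irreducibility of the characteristic polynomial. Fix a regular matrix $A$. Let $O$ be the set of pairs $(i,j)$, $i\ne j$, such that the functional $W_{ij}$ is zero at all matrices near $A$. After moving $A$ slightly, every other off-diagonal functional is nonzero at and near $A$.

Choose a set $\mathcal B$ of off-diagonal positions whose entries form a basis of the span of all off-diagonal functionals at $A$. Let $r_i$ and $c_i$ be the numbers of its positions in row $i$ and in column $i$. Then
$$\dim V\le n+|\mathcal B|,\qquad\sum_ir_i=\sum_ic_i=|\mathcal B| .$$

**Lemma 5.1.** *If $O\ne\emptyset$, then $\dim V\le n^2/2$.*

*Proof.* Let $(i,j)\in O$. Then (3.3) vanishes for all $W,W'\in V_{\mathbb C}$. This expression is a nondegenerate bilinear form in the $2n-4$ coordinates $(W_{il},W_{lj})_{l\ne i,j}$. So the image of $V_{\mathbb C}$ in these coordinates has dimension at most $n-2$. Hence $r_i+c_j\le n-2$.

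Continuation along loops in $\Omega$ preserves $O$. By Lemma 3.1, it permutes the indices transitively. So every index is the first member of exactly $|O|/n$ pairs, and the second member of as many. Averaging the inequality over $O$ gives $2|\mathcal B|/n\le n-2$, which proves the lemma. ∎

**Lemma 5.2.** *If $O=\emptyset$, then at all real matrices near $A$ the eigenvalue $\lambda_1$ is real and $\dim F\le n-1$.*

*Proof.* The first assertion follows from Lemma 3.4. Suppose that $\dim F\ge n$. The forms $\gamma$ and $\beta$ are symplectic on the $(2n-2)$-dimensional space $E$, so neither vanishes on $F$.

The planes of $F$ on which $q_0$ is positive definite form an open set. If this set were nonempty, Proposition 3.7 would make $\beta$ vanish on an open set of planes, and hence on $F$. In the same way, $\gamma$ excludes negative definite planes. Since $q_0$ takes both signs on $F$, it has exactly one positive and one negative square there.

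Let $F^\perp\subset E$ be the $q_0$-orthogonal complement of $F$. The radical $N=F\cap F^\perp$ satisfies
$$n-2\le\dim F-2=\dim N\le\dim F^\perp\le n-2 .$$
So $N=F^\perp\ne0$.

If $w_0\in N$ and $w\in F$ has $q_0(w)<0$, then $q_0\le0$ on their plane, and so $\gamma(w_0,w)=0$. Such vectors $w$ span $F$. Hence $\gamma(N,F)=0$.

Define $J(\xi,\eta)=(M\xi,-\eta M)$. The bilinear form of $q_0$ satisfies $2q_0(Jw_1,w_2)=\gamma(w_1,w_2)$. Therefore $JN\subset F^\perp=N$. The operator $J$ has the distinct eigenvalues $\pm\mu_k$, with eigenvectors $(x_k,0)$ and $(0,p_k)$. The complexification of $N$ contains one of these vectors. Its orthogonality to $F$ says that $W_{1k}\equiv0$ or $W_{k1}\equiv0$, a contradiction. ∎

*Proof of point 3 of the Main Theorem.* By Lemma 5.1 we may assume that $O=\emptyset$. By Lemma 5.2 and continuation, for every $i$ the off-diagonal entries of row $i$ and column $i$ span a space of dimension at most $n-1$. So $r_i+c_i\le n-1$. Summing over $i$, we get $|\mathcal B|\le n(n-1)/2$ and $\dim V\le n(n+1)/2$.

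Suppose that equality holds. Then $r_i+c_i=n-1$ for all $i$, for *every* choice of $\mathcal B$. Take an off-diagonal position $e\notin\mathcal B$, and expand the nonzero functional $W_e$ in the basis. If a position $e'$ occurs in this expansion, then replacing $e'$ by $e$ gives another basis. The numbers $r_i+c_i$ cannot change, so $e'$ is the transpose of $e$.

Thus each of the $n(n-1)/2$ pairs of transposed positions meets $\mathcal B$, and by counting it meets $\mathcal B$ exactly once. Comparing dimensions, we obtain
$$V_{\mathbb C}=\{W\mid W_{ji}=\kappa_{ij}W_{ij}\text{ for }i<j\},\qquad\kappa_{ij}\ne0 .$$
In this space one column is arbitrary, and two columns satisfy a single relation. So $V$ is nondegenerate, and point 2 gives (c). ∎

## 6 Discussion of cases

**Corollary 6.1.** *Let $n\ge3$.*

1. *Every convex set that strictly contains $\mathcal D_G$ contains a pair violating (1.2).*
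2. *So does every nonempty open subset of $\mathfrak{gl}_n(\mathbb R)$.*
3. *A nondegenerate space $V$ satisfies $\ell(S)=\max_{A\in S}\ell(A)$ for all compact $S\subset V$ if and only if it consists of symmetric matrices in some basis.*

*Proof.* 1. Such a set contains $0$, so it has interior in its span. The span contains $\mathrm{Sym}_G$, so it is nondegenerate. If (a) held, the set would lie in some $\mathcal D_{G'}$. Then $G^{-1}G'$ would commute with $\mathrm{Sym}_G$, and so would be scalar. Since $\mathcal D_G\subset\mathcal D_{G'}$, Lemma 2.1 would give $\mathcal D_{G'}=\mathcal D_G$, a contradiction.

2. A ball of $\mathfrak{gl}_n(\mathbb R)$ lies in no definite cone.

3. The property implies (a), so $V\subset\mathcal D_G$ for some $G$. Also $V=-V\subset\mathcal D_{-G}$. By Lemma 2.1, $G$ is definite. The converse is elementary. ∎

The third statement is a counterpart of the Agrachev–Liberzon theorem for linear spaces that need not be closed under brackets.

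**Example 6.2 (Two modes).** For $A,B\in\mathcal D_G$, in any dimension,
$$\ell(\{A,B\})=\max_{0\le s\le1}\lambda_{\max}\big(sA+(1-s)B\big).$$
This includes all modes $\begin{pmatrix}0&P\\Q&0\end{pmatrix}$ with $P,Q$ symmetric and nonnegative, for which $G=\begin{pmatrix}0&\mathrm{Id}\\\mathrm{Id}&0\end{pmatrix}$.

Let $A,B$ generate $\mathfrak{sl}_2(\mathbb R)$, and put $a=\operatorname{tr}A^2$, $b=\operatorname{tr}B^2$, $c=\operatorname{tr}AB$. Suppose that $a\ge b\ge0$ and $c>-\sqrt{ab}$. The pair is conjugate to a symmetric pair if $c^2<ab$, and to a pair of the above form if $c>\sqrt{ab}$. We obtain
$$\ell(\{A,B\})=\frac12\sqrt{\frac{c^2-ab}{c-\frac{a+b}2}}\ \ \text{ if }c>a,\qquad\ell(\{A,B\})=\sqrt{\frac a2}\ \ \text{ if }c\le a .$$
These are the first two formulas of [2].

The second formula does need a restriction beyond $a\ge0$ and $c\le a$, which is all that is stated in [2]. Take $A=\begin{pmatrix}0&0\\1&0\end{pmatrix}$ and $B=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Here $a=0$ and $c=-1$, but $\operatorname{tr}(e^{tA}e^{sB})=2\cos s-t\sin s$ is unbounded. So the exponent is positive.

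**Example 6.3 (Graphs).** Let $G$ be the adjacency matrix of a graph with clique number $k$, and assume that $G$ is invertible. The $n$ modes $A_i=e_ie_i^TG$ are nilpotent and lie in $\mathcal D_G$. Their convex hull consists of the matrices $DG$ with $D$ diagonal, nonnegative and of trace one. Point 1 and the Motzkin–Straus theorem [15] give
$$\ell(\{A_1,\dots,A_n\})=\max_{\sum|z_i|\le1}z^TGz=1-\frac1k .$$
For the pentagon this is $1/2$.

In any Euclidean structure, the largest eigenvalue of the symmetric part of the rank-one nilpotent matrix $A_i$ is $\|A_i\|/2$. Since $\sum A_i=G$, the sum $\sum\|A_i\|$ is at least the trace norm of $G$. This is at least the sum of the moduli of its eigenvalues, which for the pentagon is $2+2\sqrt5$. So no quadratic Lyapunov function gives a bound better than $(1+\sqrt5)/5>0.64$.

**Example 6.4 (Overdamped vibrations).** Consider $M\ddot z+R\dot z+K(t)z=0$, where $M,R$ are fixed positive definite matrices and $K(t)$ ranges in a compact set of symmetric matrices. Suppose that each $K$ is overdamped, in the sense that $c^2M+cR+K\preceq0$ for some $c=c(K)$.

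For $G=\begin{pmatrix}R&M\\M&0\end{pmatrix}$, the matrix $A$ of the first-order system satisfies
$$G(A-c)=\begin{pmatrix}-K-cR&-cM\\-cM&M\end{pmatrix}\succeq0 .$$
So the exponent is the largest root of $\det(\lambda^2M+\lambda R+K)$ over the convex hull of the stiffness matrices. In particular, if these matrices are positive definite, no switching can destabilize the system.

**Remark 6.5.** The hypotheses of the converses cannot simply be dropped.

- For $n=2$, the matrices with nonnegative off-diagonal entries satisfy (a) by [12], and they span $\mathfrak{gl}_2(\mathbb R)$.
- The space $\mathfrak{so}_n+\mathbb R\,\mathrm{Id}$ satisfies (b) but not (c). So point 2 needs an assumption on $V$.
- In point 3, it is not enough that $V$ have no invariant subspace. Fix $e\ne0$ in $\mathbb R^{n-2}$, and consider the matrices
$$c\,\mathrm{Id}+\begin{pmatrix}0&ve^T\\-ev^T&B\end{pmatrix},\qquad c\in\mathbb R,\quad v\in\mathbb R^2,\quad B+B^T\preceq0 .$$
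Each has $c$ as an eigenvalue, and its symmetric part is at most $c\,\mathrm{Id}$. So (b) holds. These matrices have no nontrivial common invariant subspace, and they span a space of dimension $(n-2)^2+3$. This exceeds $n(n+1)/2$ for $n\ge8$.

## A Results used in the proofs

**Theorem A.1** (Convexification; [3, Chapter 8]). *Let $S$ be compact. On a bounded time interval, the transition matrix of any measurable control with values in $\operatorname{conv}S$ is a limit of transition matrices of controls with values in $S$.*

This implies $\ell(S)=\ell(\operatorname{conv}S)$. Given a fundamental matrix $X$ for $\operatorname{conv}S$, choose on each interval $[k,k+1]$ a control in $S$ whose transition matrix $Y_k$ satisfies
$$\|X(k+1)^{-1}Y_kX(k)-\mathrm{Id}\|\le2^{-k-1}.$$
Then the matrices $X(k+1)^{-1}Y_k\cdots Y_0$ and their inverses are bounded, so the two controls have the same exponent.

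**Theorem A.2** (Minimax; [17]). *Let $\mathcal K$ be compact and convex. Let $g(\zeta,D)$ be continuous, concave in $\zeta\in\mathbb R^n$ and convex in $D\in\mathcal K$. Then $\sup_\zeta\min_Dg=\min_D\sup_\zeta g$.*

**Theorem A.3** (Yakubovich's S-lemma; see [16]). *Let $q,r$ be real quadratic forms on a finite-dimensional space. Suppose that $q$ takes a negative value, and that $q(w)\le0$ implies $r(w)\le0$. Then $r-\theta q\le0$ for some $\theta\ge0$.*

**Theorem A.4** ([13, Chapter II, §§1–2]). *Let $Y(\varepsilon)$ be an analytic family of matrices. A simple eigenvalue of $Y(0)$ and its eigenvectors continue analytically. Let $\rho$ be a semisimple eigenvalue of $Y(0)$, with spectral projection $P$. Then the eigenvalues of $Y(\varepsilon)$ near $\rho$ are $\rho+\varepsilon\kappa+o(\varepsilon)$, where $\kappa$ runs over the eigenvalues of $PY'(0)P$ on the range of $P$.*
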